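# A Data-Rate Threshold for Information Pooling by Generic Smooth Asynchronous Stochastic Algorithms

Claude

*Autonomous unpublished manuscript*

*Abstract*—**We study processors with different cost functionals that keep receiving private measurements and exchange only their decisions. They have perfect recall, relay all decisions, and follow a schedule that does not depend on the data. For smooth problems with compact measurement spaces and positive densities, and for almost every perturbation of the costs, the dimension of what a processor has not yet disclosed evolves exactly as the length of a queue. If every data rate is below the corresponding decision rate and best replies are contractive, the algorithm converges almost surely and in mean square to the equilibrium of the game with pooled measurements. Neither additivity nor invertibility is needed. For additive algorithms, the conclusion can fail when the two rates are equal. In a Gaussian model at this critical rate, where one processor also holds a private parameter, we determine what the others learn: a second-order Taylor polynomial, up to a rotation, and only a finite amount of further information. With two scalar processors in that model, the limit is generically the pooled equilibrium if the parameter has dimension at most four, and is not if it has dimension at least six. Discarding finitely many measurements generically restores the pooled equilibrium.**

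## I. Introduction

SUPPOSE that several processors compute an equilibrium of a stochastic game. Each takes its own measurements, hears the decisions of the others after some delay, and from time to time announces a best reply. Measurements are never transmitted. Since decisions reflect them, however, the processors learn from each other while they compute. We ask whether they end at the solution that they would have computed from all the measurements together.

Following Aumann [1], Borkar and Varaiya [2] proved that processors which keep measuring and exchanging conditional means agree in the limit. Tsitsiklis and Athans [3] extended this to a common convex cost. Li and Başar [4] removed the common cost by combining martingale arguments with the asynchronous contraction theory of [5], [6]. They proved agreement when each update is the sum of a coupling term and a left-invertible function of an estimate. They left open agreement for nonadditive algorithms, as well as mean square convergence.

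These general agreement theorems do not say that the limit uses all the information, and it need not do so. Pooling is known for generic priors on finite spaces [7], in certain linear Gaussian models [3], [8], [9], and when signals are conditionally independent or are substitutes [10], [11]. For continuous data, the closest results are dimension counts. Generic prices reveal data of sufficiently low dimension [12]. Slightly more than $d$ generic observations identify almost every point of a $d$-dimensional set [13], [14], and dimension per sample governs analog compression by a designed encoder [15]. It is also known that noise can slow learning from the actions of others [16].

In our problem the data have infinite total dimension and nobody designs the encoder. Each decision is a Bayesian response to earlier decisions, so a change in the costs changes both the messages and their meaning.

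We show that pooling is nevertheless governed by a comparison of two rates. Theorem 1 gives the exact dimension of the undisclosed data after every computation, for generic smooth problems with compact measurement spaces and relayed decisions. Theorem 2 shows that, under a contraction condition, the algorithm converges to the pooled equilibrium whenever the data rates are below the decision rates. For this class, it answers both questions left open in [4] and identifies the limit.

At the critical rate, new measurements can hide old ones forever. We analyze this in an additive model with Gaussian noise and one privately known parameter. Theorem 3, which needs no genericity, finds exactly which functions of the state are ever learned. Theorem 4 derives a second threshold, in the dimension of that parameter, beyond which failure to pool is itself generic.

Section II describes the model. Section III proves the queueing law. Sections IV and V study the limit below the critical rate, and at or above it. Section VI lists what remains open, and an Appendix contains the proofs of three technical lemmas.

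## II. A Stochastic Model with Streams of Measurements

There are $K\ge2$ processors $P1,\dots,PK$. Write $e=(i,n)$ for the $n$th computation of $Pi$, $u_e$ for its output, and $e^-=(i,n-1)$. Let $P(e)$ be the finite set of computations whose outputs $Pi$ holds at $e$. Put $D(e)=P(e)\cup\{e\}$, with both sets empty for $n=0$. The sets $P(e)$ form the *schedule*, which is nonrandom and known.

*Assumption A1:* $(i,n')\in P(i,n)$ if and only if $n'<n$. If $e'\in P(e)$, then $P(e')\subset P(e)$.

*Assumption A2:* Every computation belongs to $P(i,n)$ for each $i$ and all large $n$. For $n\ge2$, the set $P(e)\setminus P(e^-)$ contains a computation of another processor.

These assumptions allow any strongly connected network and any finite delays, provided that a message forwards all the outputs its sender holds. We call a finite set $S$ of computations *closed* if $P(e)\subset S$ for every $e\in S$.

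Just before $e$, $Pi$ observes $y_e\in Y_e$. The space $Y_e$ is either a point, in which case $d_e=0$, or a compact manifold of dimension $d_e\ge1$. Manifolds may have boundaries and corners, so cubes are included. The *strata* of a manifold are its interior and its open faces. Fix a probability $\lambda_e$ with a smooth positive density on each $Y_e$.

Let $y=(y_e)$ denote all the measurements, on which the processors share a prior. For a finite set $D$, write $y_D$, $Y_D$ and $\lambda_D$ for the corresponding products. Let $y^e\in X_e=\prod_{n'\le n}Y_{(i,n')}$ be the measurements of $Pi$ up to $e$. Its information is
$$F_e=\sigma\big(y^e;\ u_{e'},\ e'\in P(e)\big),\qquad F^i_\infty=\bigvee_nF_{(i,n)}.$$

Let $w_e$ list the latest outputs of the other processors in $P(e)$, with fixed initial values where there are none. We consider two asynchronous distributed algorithms (ADA's).

In the *general ADA*, $u_e\in\mathbb R^{m_i}$ is the solution $v$ of
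$$E\big[R^i(v,w_e,y)-f^i(w_e,y)\mid F_e\big]=0. \tag{2.1}$$
Here $R^i$ is Borel, continuous in $(v,w)$, and bounded when $(v,w)$ is bounded. It satisfies
$$\langle R^i(v,w,y)-R^i(v',w,y),v-v'\rangle\ge|v-v'|^2 .$$

In the *additive ADA*,
$$u_e=T^i(w_e)+G_i\,E[g(y)+f(y)\mid F_e]. \tag{2.2}$$
Here $T^i$ is continuous, $g$ is a bounded Borel vector function, and $G_i$ is any matrix of rank $m_i\ge1$.

In both cases $f$ is a perturbation. For a function $h$ of $y$, and possibly of $(v,w)$, write $h_D=E[h\mid y_D]$.

*Assumption A3:* For every finite $D$, the law of $y_D$ has a smooth positive density $p_D$ with respect to $\lambda_D$. The functions $R^i_D$, or $g_D$, are smooth in all their arguments.

*Motivating Example 2.1:* Let a state $x$ range over a compact manifold. Given $x$, let the measurements be independent, with positive densities that are smooth in $(y_e,x)$. Let $Pi$ have a smooth cost $J^i(v,w,x)$ with $\nabla_v^2J^i\succeq I$. Then (2.1) with $R^i=E[\nabla_vJ^i\mid y]$ is Bayesian best reply, and A3 holds. The perturbation subtracts $\langle v,f^i(w,y)\rangle$ from the cost. The quadratic games of [4] lead to (2.2). □

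Let $\mathcal E_D$ be the Fréchet space of all smooth perturbations that depend on $y$ only through $y_D$. Its topology is uniform convergence of every derivative on compact sets.

*Definition 2.1:* A random element of a separable Fréchet space is *diffuse* if it is an almost surely convergent series $\sum_k\omega_kh_k$, where the $h_k$ span a dense subspace and the $\omega_k$ are independent real random variables with densities. A perturbation $f=\sum_k\omega_kh_k$ is *rich* if:

i) the $h_k$ are bounded, Borel and continuous in $w$, and the series converges uniformly almost surely;

ii) $\sum_k\omega_k(h_k)_D$ is diffuse in $\mathcal E_D$ for every finite $D$. □

The perturbation is drawn once, independently of $y$, and is known to the processors.

Rich perturbations exist and can be arbitrarily small. List a countable dense set of compactly supported elements of each $\mathcal E_D$. Then take $\omega_k$ uniform on $[-\epsilon_k,\epsilon_k]$, with $\epsilon_k$ decreasing fast enough. The supremum of $f$ and its Lipschitz constant in $w$ can both be made as small as desired.

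## III. The Backlog of an ADA

The first theorem describes what the outputs leave undisclosed.

**Theorem 1:** Assume A1–A3, and let $f$ be rich. For almost every $f$, every schedule and almost every $y$, there are compact manifolds $A_e\subset X_e$, determined by the outputs of $D(e)$, with the following properties.

a) For each closed $S$, the conditional law of $y_S$ given the outputs of $S$ has support $\prod_jA_{e_j}$, where $e_j$ is the last computation of $Pj$ in $S$.

b) The *backlog* $r_e=\dim A_e$ satisfies $r_{(i,0)}=0$ and
$$r_e=\max\{r_{e^-}+d_e-m_i\chi_e,\ 0\}. \tag{3.1}$$
For the general ADA, $\chi_e=1$. For the additive ADA, $\chi_e=1$ if $d_e>0$, or if $P(e)\setminus P(e^-)$ contains a computation $e'$ of another processor with $A_{e'}\ne A_{e'^-}\times Y_{e'}$. Otherwise $\chi_e=0$.

c) If $r_{e^-}+d_e<m_i\chi_e$, then $A_e=\{y^e\}$. Thus all measurements of $Pi$ up to $e$ have been disclosed. □

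Equation (3.1) is Lindley's recursion for a queue [17]. To prove the theorem, we first construct a candidate for the run of the algorithm at a single point $(f,y)$, with $y$ interior. We then show that the construction almost never breaks down, and that it agrees with Bayes' rule.

For the general ADA, put $H^i=R^i-f^i$, and let $c_e$ stand for $u_e$. For the additive ADA, put $H^i=v-G_i(g+f)$, with $v$ in the range of $G_i$, identified with $\mathbb R^{m_i}$. There $c_e$ stands for $u_e-T^i(w_e)$. Given the earlier outputs, $c_e$ and $u_e$ determine each other.

We define recursively $c_e$ and a probability $\alpha_e$ with support $A_e\ni y^e$, starting from the one-point spaces $X_{(i,0)}$. Given these objects on $P(e)$, set
$$A_e^\circ=A_{e^-}\times Y_e,\qquad \alpha_e^\circ=\alpha_{e^-}\otimes\lambda_e,\qquad \beta_e=\bigotimes_{j\ne i}\alpha_{e_j},$$
where $e_j$ is the last computation of $Pj$ in $P(e)$. With $D=D(e)$, define the *response map* $\varphi_e:X_e\to\mathbb R^{m_i}$ by
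$$\int H^i_D\big(\varphi_e(a),w_e,a,b\big)\,p_D(a,b)\,\beta_e(db)=0. \tag{3.2}$$
By strong monotonicity, the solution exists, is unique and is smooth in $a$. Put
$$c_e=\varphi_e(y^e),\qquad A_e=\{a\in A_e^\circ:\varphi_e(a)=c_e\}.$$

Call $e$ *active* if $\chi_e=1$ and $A_e^\circ$ has more than one point. Every computation with $d_e>0$ is active.

If $e$ is inactive, then $A_e=A_e^\circ$. This is clear if $A_e^\circ$ is a point. Otherwise the ADA is additive, and neither the measurements nor the measure in (3.2) have changed since $e^-$, so that $\varphi_e=\varphi_{e^-}$. In both cases put $\alpha_e=\alpha_e^\circ$.

Suppose that $e$ is active. Let $n_0<n$ be the last index for which $A_{(i,n_0)}$ is a point. Let $M_e\subset X_e$ be the slice on which the first $n_0$ measurements have their true values. Stack the maps $\varphi_{e'}-c_{e'}$, over the active $e'=(i,n')$ with $n_0<n'\le n$, into
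$$\Phi_e:M_e\to\mathbb R^{k_e}.$$
Let $\Phi_e^\circ$ be the same stack without its last block. The zero sets of $\Phi_e$ and $\Phi_e^\circ$ are $A_e$ and $A_e^\circ$.

*Definition 3.1:* The point $(f,y)$ is *regular at* $e$ if it is regular at every member of $P(e)$ and the following conditions hold.

R1) If $e$ is active, $D\Phi_e(y^e)$ has maximal rank.

R2) If $e$ is active, zero is a regular value of $\Phi_e$ on each stratum of $M_e\setminus\{y^e\}$.

R3) For the general ADA, $c_e$ differs from the initial value and from all earlier outputs of $Pi$. □

Suppose that $e$ is active and regular. If $k_e\le\dim M_e$, then $A_e$ is a compact manifold of dimension $\dim M_e-k_e$. We let $\alpha_e$ be the normalized coarea measure $\delta(\Phi_e)\,d\lambda$ on it. This is surface measure, weighted by the density of $\lambda$ and divided by the Jacobian of $\Phi_e$. If $k_e>\dim M_e$, then R2 gives $A_e=\{y^e\}$, and we let $\alpha_e$ be the point mass.

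This completes the construction. At regular points it has three immediate properties:

- $\Phi_e^\circ$ is a submersion on each stratum at all its zeros.
- A computation is active exactly when $A_e\neq A_e^\circ$.
- Statements b) and c) of Theorem 1 hold.

We call a map from an open subset of a Fréchet space to a Euclidean space *smooth* if it takes smooth curves to smooth curves. Such a map is continuous, and is smooth in the usual sense on finite-dimensional affine subspaces. Its directional derivatives are smooth in the base point, and are continuous and linear in the direction. A subset of a Fréchet space is open if its preimage under every smooth curve is open. For these facts, see [18, 3.4, 3.18 and 4.11].

*Lemma 3.1:* For closed $S$, the set of points of $\mathcal E_S\times\operatorname{int}Y_S$ that are regular throughout $S$ is open. On this set, the active computations and the indices $n_0$ are locally constant, and $\varphi_e(a)$ is smooth in $(f,y,a)$. For these last assertions about a given $e$, regularity on $P(e)$ suffices. □

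The proof is in the Appendix. The next lemma is the main step. It shows that one response can be moved without changing the meaning of any earlier output.

*Lemma 3.2:* Let $(f,y)$ be regular on $P(e)$. In the additive case, suppose that $e$ is active. Fix $a_0\in A_e^\circ$ and a smooth $\psi:X_e\to\mathbb R^{m_i}$. Then there is $h\in\mathcal E_{D(e)}$ such that the construction on $P(e)$ is constant along $f+th$, and
$$\partial_t\varphi_e|_{t=0}=\psi-\psi_0\quad\text{near }a_0\text{ and near }y^e .$$
Here $\psi_0$ is a constant vector, which is zero for the general ADA. □

*Proof:* Write $D=D(e)$ and $q(a)=\int p_D(a,b)\,\beta_e(db)>0$. Equation (3.2) is affine in $f$. By induction, the construction on $P(e)$ is therefore unchanged if $h$ contributes zero to each earlier equation.

Consider the general ADA. By A2 and R3, $w_e$ differs from the input of every earlier computation of $Pi$. Choose a smooth $\tau(w)$ that equals one at $w_e$ and zero at those inputs. Let $B(a)$ be the derivative in $v$ of the integral in (3.2), which is an invertible matrix. Take
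$$h^i=\tau(w)B(a)\psi(a)/q(a),\qquad h^j=0\quad(j\ne i).$$
This contributes nothing before $e$, and differentiating (3.2) gives $\partial_t\varphi_e=\psi$.

For the additive ADA, let $G_i^+$ be a right inverse of $G_i$ on its range. We take
$$h(a,b)=\frac{G_i^+\gamma(a)\prod_{j\ne i}\gamma_j(b_j)}{p_D(a,b)}, \tag{3.3}$$
with a vector function $\gamma$ and scalar functions $\gamma_j$ to be chosen. The contribution of $h$ to the equation of $e'\in P(e)$ is a linear image of the integral of $hp_D$ against $\beta_{e'}\otimes\lambda_{D\setminus D(e')}$. This integral factors over the processors.

Suppose first that $d_e>0$. Choose a smooth $\tau$ on $Y_e$ with integral one that vanishes near the last coordinates of $a_0$ and $y^e$. Put
$$\gamma_j=1,\qquad \gamma=q\psi-\tau\int q\psi\,d\lambda_e .$$
Then $\int\gamma\,d\lambda_e=0$, so every earlier contribution vanishes. Also $\partial_t\varphi_e=\gamma/q$, which equals $\psi$ near the two points.

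Suppose now that $d_e=0$. Some $Pl$ with $l\ne i$ has an active computation in $P(e)\setminus P(e^-)$. For each processor $Pj$, list the measures $\alpha_{(j,n')}$ from $n'=0$ to its last index in $P(e)$. Extend each by $\lambda$ to all the coordinates of $Pj$ in $D$, and delete repetitions. The supports in each list are then strictly decreasing.

Consequently, any smooth function can be modified, away from the last support, so that it integrates to zero against all the other measures in the list. To do this, go backward through the list. At each step add a multiple of a bump function that has positive integral against the current measure and vanishes near the next support.

Apply this procedure to the constant one and the list of $Pl$ to obtain $\gamma_l$. Apply it to $q(\psi-\psi_0)$ and the list of $Pi$ to obtain $\gamma$, where $\psi_0$ is chosen so that
$$\int q(\psi-\psi_0)\,d\alpha_e^\circ=0 .$$
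Let the remaining $\gamma_j$ equal one.

Every earlier computation of $Pi$ integrates $\gamma_l$ against a measure other than the last in its list, and so receives zero. Every computation of another processor integrates $\gamma$ against a measure in the list of $Pi$, and also receives zero. Finally, $\partial_t\varphi_e=\gamma/q=\psi-\psi_0$ near $A_e^\circ$. □

Two more lemmas are proved in the Appendix. The first is a form of the standard transversality theorem. The second expresses the familiar fact that communication divides a product space into rectangles (see, e.g., [10]).

*Lemma 3.3:* Let $\mathcal E$ be a separable Fréchet space, $M$ a finite-dimensional manifold without boundary, and $V\subset\mathcal E\times M$ open. Let $F:V\to\mathbb R^k$ be smooth, with surjective derivative at every zero. If $f$ is diffuse, then almost surely zero is a regular value of $F(f,\cdot)$. In particular, $F(f,\cdot)$ almost surely has no zeros if $\dim M<k$. □

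*Lemma 3.4:* Fix $f$ and a closed $S$, and suppose that almost every $y$ is regular throughout $S$. Then the construction coincides almost surely with the ADA on $S$. The conditional law of $y_S$ given the outputs of $S$ is proportional to $p_S\bigotimes_j\alpha_{e_j}$. □

*Proof of Theorem 1:* As in [14], we fix $y$ first and apply Fubini's theorem afterward. Let $y$ be interior. We show by induction that $(f,y)$ is almost surely regular at $e$.

By Lemma 3.1, we may work on one of finitely many open subsets of $\mathcal E_{D(e)}$ on which $(f,y)$ is regular on $P(e)$ and the form of $\Phi_e$ is fixed.

For R2, apply Lemma 3.3 to $\Phi_e(a)$ on a stratum of $M_e\setminus\{y^e\}$. At a zero, the derivative of $\Phi_e^\circ$ in $a$ is onto. Lemma 3.2 moves the last block $\varphi_e(a)-\varphi_e(y^e)$ in any direction while keeping $\Phi_e^\circ$ fixed. The total derivative is therefore onto.

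For R1, let $L=D\Phi_e(y^e)$ and $\delta=\dim M_e$. The upper block $L^\circ=D\Phi_e^\circ(y^e)$ has full row rank. Lemma 3.2 moves the lower block freely while keeping $L^\circ$ fixed. There are two cases.

- If $k_e\le\delta$, apply Lemma 3.3 to $\eta^TL$, with $\eta$ on the unit sphere of $\mathbb R^{k_e}$. At a zero, the lower part of $\eta$ is nonzero, so the derivative is onto. Since $k_e-1<\delta$, there are almost surely no zeros.
- If $k_e>\delta$, apply it to $L\zeta$, with $\zeta$ on the unit sphere of $\mathbb R^\delta$. At a zero, $L^\circ$ is still onto when restricted to $\zeta^\perp$, and the lower block moves freely. Again there are almost surely no zeros.

For R3, let $M$ be a point, and apply Lemma 3.3 to the difference between $c_e$ and an earlier value. Lemma 3.2 with $\psi_0=0$ gives surjectivity.

The regular set is open, hence measurable. By Fubini's theorem, for almost every $f$, almost every $y$ is regular throughout $S$. There are only countably many finite pieces of schedules, so one null set of perturbations serves for all schedules. Lemma 3.4 now gives a), and the construction gives b) and c). □

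## IV. Asymptotic Agreement Below the Critical Rate

For a tuple of decisions, let $\|w\|=\max_j|w^j|$.

*Assumption A4:* For some $\kappa<1$, the functions $R^i-f^i$, or $T^i$, are $\kappa$-Lipschitz in $w$ for this norm.

Under A4, the best reply map for known $y$ is a contraction. Its fixed point $u^*(y)$ is the *pooled equilibrium*. In Example 2.1, it is the Nash equilibrium of the game in which every player sees all measurements.

Put $\bar\chi_e=1$ for the general ADA. For the additive ADA, put $\bar\chi_e=1$ if $D(e)\setminus D(e^-)$ contains some $e'$ with $d_{e'}>0$, and $\bar\chi_e=0$ otherwise. Thus an additive computation is counted when it follows a new measurement, whether the processor's own or another's. These numbers are nonrandom, and $\bar\chi_e\le\chi_e$.

**Theorem 2:** Assume A1–A3, and let $f$ be rich. For almost every $f$ for which A4 holds, the following is true on every schedule satisfying
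$$\inf_N\ \sum_{n\le N}\big(d_{(i,n)}-m_i\bar\chi_{(i,n)}\big)=-\infty\qquad\text{for all }i. \tag{4.1}$$
Up to null sets, $F^i_\infty=\sigma(y)$ for every $i$. Moreover, $u_{(i,n)}\to u^{*i}(y)$ almost surely and in mean square. In particular, the ADA converges to an agreement in the sense of [4], and the limit is the same on all such schedules. □

For the general ADA, (4.1) holds whenever each $Pi$ measures, on average, fewer than $m_i$ real numbers per computation.

*Proof:* Suppose that the inequality in Theorem 1 c) held only finitely often for $Pi$. From some time on, (3.1) would read $r_e=r_{e^-}+d_e-m_i\chi_e$, and (4.1) would make $r_e$ negative. Hence every measurement is eventually determined by the outputs. By A2, every output reaches every processor, so $F^i_\infty=\sigma(y)$.

Write both algorithms as $E[\hat H^i(v,w_e,y)\mid F_e]=0$, where $\hat H^i$ is $R^i-f^i$ or $v-T^i(w)-G_i(g+f)$. Let $\hat H_e(v,w)$ be the integral of $\hat H^i(v,w,\cdot)$ against the conditional law of $y$ given $F_e$. Let $\Psi_e(w)$ be its zero in $v$. Strong monotonicity and A4 give
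$$|\Psi_e(w)-\Psi_e(w')|\le\kappa\|w-w'\|,\qquad |\Psi_e(w)-v|\le|\hat H_e(v,w)|. \tag{4.2}$$

By martingale convergence, almost surely $\hat H_{(i,n)}(v,w)\to\hat H^i(v,w,y)$ for all rational $(v,w)$. Let $(v,w)$ approach $u^*$ through rational points. Then (4.2) yields
$$\epsilon_e:=|\Psi_e(u^{*,-i})-u^{*i}|\to0 .$$

By (4.2), we also have $|u_e|\le\kappa\|w_e\|+\sup_y|\hat H^i(0,0,y)|$. The outputs are therefore uniformly bounded. Furthermore,
$$|u_e-u^{*i}|\le\kappa\|w_e-u^{*,-i}\|+\epsilon_e .$$
Let $\ell=\max_i\limsup_n|u_{(i,n)}-u^{*i}|$. By A2, the indices of the outputs in $w_{(i,n)}$ tend to infinity. Hence $\ell\le\kappa\ell$, and so $\ell=0$. Bounded convergence gives the mean square statement. □

The next example shows that, for additive algorithms, equality of the two rates is not enough.

*Example 4.1:* Let $a,y_1,y_2,\dots$ be independent and uniform on $[-1,1]$. Two processors compute alternately. $P1$ observes $(a,y_1)$ before its first computation, and $y_n$ before its $n$th. $P2$ has no measurements. Take $T^i=0$ and $g=(\sum_n2^{-n}y_n,\ a)$, and let $G_i$ select the $i$th coordinate. Assumptions A1–A4 hold, and the sums in (4.1) for $P1$ all equal one.

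Let $z_n$ be the $n$th output of $P1$, with $z_0=0$. Then
$$2^n(z_n-z_{n-1})=y_n+2^n\Delta_n(a,y_1,\dots,y_n),$$
where the $\Delta_n$ are the successive increments of the conditional means of $G_1f$. In the rich perturbation constructed in Section II, each $h_k$ contributes to only finitely many $\Delta_n$. We can therefore arrange, for any small $\delta>0$, that every realization satisfies
$$\sup|f|+\sum_n2^n\|\Delta_n\|_{C^1}\le\delta .$$

Given $a$ and the past, the law of $2^n(z_n-z_{n-1})$ is within $C2^n\|\Delta_n\|_{C^1}$ of uniform in total variation. The law of the whole sequence given $a$ is thus within $C\delta$ of a law that does not depend on $a$. It follows that the limit of $P2$ has mean absolute value $O(\delta)$. Its pooled decision, however, is $a+O(\delta)$. Pooling fails for every realization of this rich perturbation. □

## V. Asymptotic Agreement at and Above the Critical Rate

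We now determine what is learned at the critical rate when the processors repeatedly measure a fixed state. The noise will be Gaussian, so the measurement spaces are not compact and Theorem 1 is not used.

The state is $x=(a,\theta)$. The parameter $a$ has a smooth positive density on $[0,1]^d$. Independently of it, $\theta=(\theta^0,\dots,\theta^K)$ is standard Gaussian in $\mathbb R^k$. Here $\theta^i\in\mathbb R^{m_i}$, with $m_0\ge0$ and $m_i\ge1$ for $i\ge1$.

Only $P1$ knows $a$. In round $n$ the vector $\theta+\nu_n$ is measured, where the noises $\nu_n$ are independent and standard Gaussian. $Pi$ sees block $i$, and $P1$ also sees block $0$. The processors then broadcast in the order $P2,\dots,PK,P1$, according to
$$u_e=T^i(w_e)+E[g^i(x)\mid F_e],\qquad g^i(x)=\theta^i+f^i(x). \tag{5.1}$$
Thus $P1$ works at the critical rate if $m_0=0$, and above it if $m_0>0$.

*Assumption A5:* The maps $T^i$ satisfy A4. The functions $f^i$ are smooth, they and all their derivatives are bounded, and $\sup\|D_\theta f^i\|<1$.

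The conditional means in (5.1) converge almost surely. By the last step in the proof of Theorem 2, the ADA converges to the solution of
$$u^i=T^i(u^{-i})+E[g^i(x)\mid F^i_\infty].$$
This is the pooled equilibrium exactly when $E[g^i(x)\mid F^i_\infty]=g^i(x)$ for all $i$.

Put $m=m_1$, and write $\theta=(\theta^1,\theta')$. Given all the measurements of the first $n$ rounds, $\theta$ is Gaussian with a mean $\theta_n$ and covariance $t_nI$, where $t_n=1/(n+1)$. The error $s_n=\theta_n-\theta$ satisfies
$$s_0=-\theta,\qquad s_n=(1-t_n)s_{n-1}+t_n\nu_n. \tag{5.2}$$
With $\zeta$ standard Gaussian, define
$$\Gamma_a(t,\theta)=\big(E_\zeta\,g^1(a,\theta+\sqrt t\,\zeta),\ \theta'\big),\qquad Z_n=\Gamma_a(t_n,\theta_n),\qquad Z=(Z_n)_{n\ge1}.$$

By A5, $\Gamma_a(t,\cdot)$ is the identity plus a strict contraction, and hence is a diffeomorphism. Since $\partial_t\Gamma_a=\frac12\Delta\Gamma_a$, all its derivatives of positive order in $(t,\theta)$ are bounded, uniformly in $a$ and $t\in[0,1]$. The same holds for its inverse.

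*Lemma 5.1:* The $n$th conditional mean of $P1$ is the first block of $Z_n$. For $j\ne1$ we have $F^j_\infty\subset\sigma(Z)$, with equality if $m_0=0$. □

*Proof:* The blocks of state and noise that belong to different processors are independent. Each output is a function of its sender's data and of earlier outputs, so the blocks remain independent given the outputs.

For $j\ne1$, the $n$th conditional mean of $Pj$ is therefore $\theta^j_n$ plus an average of $f^j$. In this average, $\theta^j$ has law $N(\theta^j_n,t_nI)$, and the law of the other variables is fixed by the earlier outputs. As a function of $\theta^j_n$, the result is the identity plus a strict contraction, and so is injective.

Hence $Pj$ discloses exactly the sequence $(\theta^j_n)$, which is equivalent to its measurements. Since $P1$ computes last, it knows all the measurements of the round. The assertions follow. □

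We next define the quantity that $Z$ reveals. Write the invertible matrix $D_{\theta^1}g^1(x)$ in polar form as $SO$, with $S$ positive definite and $O$ orthogonal.

*Definition 5.1:* The *signature* $\Lambda(x)$ consists of $\theta'$ and the Taylor polynomial of degree two, at $s=0$, of
$$s\mapsto g^1(a,\ \theta^1+O^Ts^1,\ \theta'+s').\qquad\square$$

Two states have the same signature exactly when they share $\theta'$ and their second-order Taylor polynomials in $\theta$ differ by an orthogonal change of $s^1$. The signature has $k+d^*$ real coordinates, where
$$d^*=\frac{mk(k+3)}2-\frac{m(m-1)}2. \tag{5.3}$$
The passage from the original Taylor polynomial to the normalized one is a submersion. Indeed, undoing the fixed transformation $O$ gives a local section.

**Theorem 3:** For every algorithm (5.1) satisfying A5:

a) $\Lambda(x)$ is almost surely a function of $Z$;

b) the conditional mutual information $I(x;Z\mid\Lambda(x))$ is finite;

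c) if $m_0=0$ and $j\ne1$, a real Borel function of $x$ is $F^j_\infty$-measurable up to null sets if and only if it is almost surely a function of $\Lambda(x)$. □

The order two can be anticipated as follows. A Taylor term of order $p$ changes the $n$th increment of $Z$ by a relative amount of about $n^{-(p-1)/2}$. The squares of these amounts are summable exactly when $p\ge3$, which suggests a dichotomy like Kakutani's [19].

*Proof:* Let $Q_x$ be the law of $Z$ given $x$. By (5.2), for every $p\ge1$,
$$E[\,|s_n|^p\mid x\,]\le C_p(1+|\theta|)^p\,t_n^{p/2}. \tag{5.4}$$

a) Condition on $x$. In this part, $O(\cdot)$ denotes a bound in every $L^p$ with $p<\infty$, with constants that may depend on $x$. Put
$$\Gamma=\Gamma_a(0,\cdot),\qquad z=\Gamma(\theta)=\lim_n Z_n,\qquad \Sigma=(D\Gamma\,D\Gamma^T)\circ\Gamma^{-1}.$$
We first recover $\Sigma(z)$ and $D\Sigma(z)$ from $Z$. Taylor's formula gives
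$$V_n:=Z_n-z=D\Gamma(\theta)s_n+O(t_n),$$
$$(Z_n-Z_{n-1})/t_n=D\Gamma(\theta_{n-1})(\nu_n-s_{n-1})+O(t_n).$$
The matrices $W_n=t_n^{-2}(Z_n-Z_{n-1})(Z_n-Z_{n-1})^T$ thus have bounded moments, and
$$E[W_n\mid x,\nu_1,\dots,\nu_{n-1}]=\Sigma(z)+D\Sigma(z)V_{n-1}+O(t_n). \tag{5.5}$$
In particular, the averages of the $W_n$ converge in $L^2$ to $\Sigma(z)$.

We claim that, for each matrix entry $(p,q)$,
$$\frac1{\log N}\sum_{n=2}^N\big(W_n-\Sigma(z)\big)_{pq}V_{n-1}\ \longrightarrow\ \Sigma(z)\,\nabla\Sigma_{pq}(z) \tag{5.6}$$
in probability. The martingale part of the sum has variance $O(\sum_{n\le N} t_n)=O(\log N)$. The remainder in (5.5) contributes $O(\sum t_n^{3/2})=O(1)$. It remains to show that
$$(\log N)^{-1}\sum_{n\le N}s_ns_n^T\to I .$$
The $n$th term has mean $t_nI+O(t_n^2)$. For $n\le n'$, the Gaussian vectors $s_n$ and $s_{n'}$ have covariance $nt_nt_{n'}I$ and means $-t_n\theta$ and $-t_{n'}\theta$. The entries of the corresponding terms therefore have covariance $O(t_{n'}^2)$. The sum has variance $O(\log N)$, and (5.6) follows.

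These limits hold in probability for every $x$, and hence under the joint law. Since $\Sigma(z)$ is invertible, the triple $(z,\Sigma(z),D\Sigma(z))$ is almost surely a function of $Z$.

Suppose that $(a,\theta)$ and $(b,\eta)$ have the same triple. Put $\Theta=\Gamma_b(0,\cdot)^{-1}\circ\Gamma_a(0,\cdot)$. Then $\Theta(\theta)=\eta$, and $D\Theta\,D\Theta^T-I$ vanishes at $\theta$ together with its first derivatives. The same is then true of $D\Theta^TD\Theta-I$.

Hence $D\Theta(\theta)$ is orthogonal, and $\langle\partial_p\Theta,\partial_q\partial_r\Theta\rangle(\theta)$ is antisymmetric in $(p,q)$. This array is also symmetric in $(q,r)$, so it vanishes. Thus $D^2\Theta(\theta)=0$. Since $\Theta$ preserves $\theta'$, its derivative at $\theta$ has the form $\operatorname{diag}(O_1,I)$ with $O_1$ orthogonal. The two signatures are therefore equal.

The signature and the triple are both continuous on the $\sigma$-compact state space. So the signature is a Borel function of the triple, which proves a).

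b) Let $x=(a,\theta)$ and $\tilde x=(b,\eta)$ have the same signature. We prove the relative entropy bound
$$\mathrm{KL}(Q_x\,\|\,Q_{\tilde x})\le C(1+|\theta|+|\eta|)^6, \tag{5.7}$$
where $C$ does not depend on the two states.

There is an orthogonal $U$ such that $\Gamma_a(0,\theta+s)$ and $\Gamma_b(0,\eta+Us)$ agree to second order at $s=0$. Define
$$\rho(t,s)=U^T\big[\Gamma_b(t,\cdot)^{-1}\big(\Gamma_a(t,\theta+s)\big)-\eta\big]-s .$$
The function $\rho(0,\cdot)$ vanishes at zero together with its first two derivatives. The uniform bounds on derivatives give
$$|\rho|\le C(t+|s|^3),\qquad \|D_s\rho\|\le C(t+|s|^2),\qquad|\partial_t\rho|\le C. \tag{5.8}$$
Moreover, $s\mapsto s+\rho(t,s)$ is a diffeomorphism whose derivative and inverse derivative are uniformly bounded.

Transform $Z$ bijectively into a sequence $(\tilde\nu_n)$ by setting $\tilde s_0=-U^T\eta$ and
$$\tilde s_n=U^T\big[\Gamma_b(t_n,\cdot)^{-1}(Z_n)-\eta\big],\qquad \tilde\nu_n=\frac{\tilde s_n-(1-t_n)\tilde s_{n-1}}{t_n}.$$
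Under $Q_{\tilde x}$, the $\tilde\nu_n$ are independent and standard Gaussian. Under $Q_x$, we have $\tilde s_n=s_n+\rho(t_n,s_n)$ for $n\ge1$. Hence $\tilde\nu_n=\nu_n+B_n$, where $B_1=2\rho(t_1,s_1)-\theta+U^T\eta$ and, for $n\ge2$,
$$B_n=\frac{\rho(t_n,s_n)-\rho(t_{n-1},s_{n-1})}{t_n}+\rho(t_{n-1},s_{n-1}).$$

Given the past, $\nu_n\mapsto\nu_n+B_n$ is a diffeomorphism with derivative $I+L_n$, where $L_n=D_s\rho(t_n,s_n)$. Change of variables and Gaussian integration by parts show that the conditional relative entropy of step $n$ has mean
$$E\Big[\tfrac12|B_n|^2+\operatorname{tr}L_n-\log|\det(I+L_n)|\Big]\le C\,E\big[|B_n|^2+\|L_n\|^2\big]. \tag{5.9}$$
The inequality uses the uniform bounds on $L_n$ and $(I+L_n)^{-1}$.

We have $s_n-s_{n-1}=t_n(\nu_n-s_{n-1})$ and $t_{n-1}-t_n\le2t_n^2$. For $n\ge2$, (5.8) therefore gives
$$|B_n|+\|L_n\|\le C\big(t_n+|s_n|^2+|s_{n-1}|^2\big)\big(1+|\nu_n|+|s_{n-1}|\big).$$
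By (5.4), the right side of (5.9) is at most $C(1+|\theta|)^6t_n^2$, which is summable. The first step contributes at most $C(1+|\theta|+|\eta|)^6$. The chain rule for relative entropy now gives (5.7).

Finally, let $x$ and $\tilde x$ be conditionally independent copies of the state given its signature. By convexity of relative entropy,
$$I(x;Z\mid\Lambda(x))\le E\,\mathrm{KL}(Q_x\|Q_{\tilde x})<\infty .$$

c) By Lemma 5.1, $F^j_\infty=\sigma(Z)$, so one direction is a). Conversely, suppose that $h(x)=\hat h(Z)$ almost surely. For all $x$ outside a null set, $\hat h=h(x)$ holds $Q_x$-almost surely. By (5.7), two such states with equal signatures give equivalent laws, and hence equal values of $h$. The conditional law of $h(x)$ given $\Lambda(x)$ is therefore almost surely a point mass. □

We can now decide when the algorithm pools. Let $\mathcal E$ be the Fréchet space of smooth maps $[0,1]^d\times\mathbb R^k\to\prod_{i\ge1}\mathbb R^{m_i}$ that vanish at infinity together with all their derivatives, under the supremum norms of those derivatives. Perturbations in $\mathcal E$ depend only on the state.

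**Theorem 4:** In (5.1), let $f$ be a fixed smooth function plus a diffuse element of $\mathcal E$. For almost every $f$ satisfying A5, the following statements hold.

a) If $m_0=0$ and $d<d^*$, the limit is almost surely the pooled equilibrium.

b) If $d>d^*$, then for any $m_0\ge0$ the limit almost surely differs from the pooled equilibrium.

c) If $m_0=0$ and $P1$ discards its first $\lfloor d/m\rfloor+1$ measurements of $\theta^1$ without using them, the limit is almost surely the pooled equilibrium, for every $d$. □

*Proof:* a) Fix $x$. A different state $\tilde x$ with the same signature must share $\theta'$. It therefore lies in one of finitely many strata of dimension at most $d+m$.

The difference of the two normalized Taylor polynomials has $m+d^*>m+d$ coordinates. Perturbations supported near $\tilde x$ move this difference in every direction. By Lemma 3.3, almost surely no such $\tilde x$ exists.

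By Fubini's theorem, for almost every $f$ the signature determines almost every $x$. Theorem 3 a) and Lemma 5.1 then show that every processor learns $x$.

b) Let $h$ be the first coordinate of $g^2$. Fix an interior $x$. The Taylor polynomial of degree three of $f$ at $x$ has a density, since those of finitely many $h_k$ span the space of such polynomials.

Consider the derivative of $(\Lambda,h)$ at $x$, and hold fixed all Taylor coefficients that do not involve $a$. The $\theta'$ rows form an identity block in the $\theta'$ columns and vanish elsewhere. The rows of the value $g^1$ have the invertible block $D_{\theta^1}g^1$ in the $\theta^1$ columns. Outside the $\theta'$ rows, the $a$ columns are linear in the remaining coefficients and can take any value.

Choose the $a$ columns to vanish in the rows of $g^1$, and to have rank $d^*+1$ in the other $d^*+1$ rows. This is possible because $d>d^*$, and it makes the derivative onto. Some maximal minor is therefore a nonzero polynomial in the remaining coefficients. Hence the derivative is onto almost surely.

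By Fubini's theorem, for almost every $f$ the map $(\Lambda,h)$ is a submersion almost everywhere. Its law is then absolutely continuous, so the conditional law of $h(x)$ given $\Lambda(x)$ has no atoms.

By Theorem 3 a) and b), the law of $x$ given $Z$ is almost surely absolutely continuous with respect to its law given $\Lambda(x)$. Thus $h(x)$ has no atoms given $Z$ either. But $E[h(x)\mid F^2_\infty]$ is a function of $Z$ by Lemma 5.1. It therefore differs from $h(x)$ almost surely.

c) Put $N=\lfloor d/m\rfloor+1$. As in Lemma 5.1, the other processors disclose $\theta_n'$. For $n\le N$, the conditional mean of $P1$ is
$$z_n(a)=\int g^1(a,\theta)\,\mu_n(d\theta),$$
where $\mu_n$ is Gaussian with mean $(0,\theta'_n)$ and covariance $\operatorname{diag}(I,t_nI)$. These Gaussian measures are distinct, and hence linearly independent.

Fix $a$ and $\theta'_1,\dots,\theta'_N$. For $\tilde a\ne a$, perturbations of $f$ move $(z_n(\tilde a)-z_n(a))_{n\le N}$ in every direction of $\mathbb R^{mN}$. Since $mN>d$, Lemma 3.3 and Fubini's theorem show that these outputs almost surely determine $a$.

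Once $a$ is known, every later output of $P1$ determines its estimate of $\theta^1$, by A5. These estimates converge to $\theta^1$, so every processor learns $x$. □

*Remark 5.1:* For two processors with scalar decisions and scalar measurements, (5.3) gives $d^*=5$. With a private parameter of dimension six, infinitely many exact decisions generically fail to produce the pooled equilibrium. If $P1$ discards seven measurements, they generically succeed. □

*Remark 5.2:* Failure is also stable. If $(\Lambda,h)$ is a submersion at one point, then $h$ is not almost surely a function of $\Lambda$, and pooling fails with positive probability. This condition is open in the $C^3$ topology. □

## VI. Concluding Remarks

For generic smooth problems with compact measurement spaces and relayed decisions, each decision of a nonadditive algorithm discloses as many dimensions of private data as it has components, for as long as any remain. Below the resulting critical rate, a contractive algorithm agrees on the pooled equilibrium. For additive algorithms this can fail at the critical rate, and in the Gaussian model of Section V the loss is described exactly by a second-order Taylor polynomial.

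Several questions are not settled here. For nonadditive algorithms above the critical rate, Theorem 1 shows that the backlog grows, but it does not determine the limit. Section V treats only one privately known parameter, and Theorem 4 leaves out the case $d=d^*$. Finally, our proofs use relaying and a schedule that does not depend on the data. Without relaying, the product structure of Lemma 3.4 is lost, and a different method seems to be needed.

## Appendix

*Proof of Lemma 3.1:* By the facts quoted from [18], it suffices to consider a smooth curve $s\mapsto(f_s,y_s)$ that is regular at $s=0$, and to prove the assertions for small $s$. For $D\subset S$, the function $(f_s)_D$ is jointly smooth in $s$ and its other arguments, by A3.

We use induction on $e$, and add one assertion to it: the integral against $\alpha_e(s)$ of a function that depends smoothly on $s$ and on further finite-dimensional parameters is smooth in all these parameters.

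Assume the assertions on $P(e)$. The integral in (3.2) is then smooth in $(s,v,a)$, and its derivative in $v$ is invertible. By the implicit function theorem, $\varphi_e$ and $c_e$ are smooth, and R3 persists. If $e$ is inactive, there is nothing more to prove.

Suppose that $e$ is active and $k_e\le\dim M_e$. At each zero, $\Phi_e$ is a submersion on the stratum containing that zero. Near that point, its components can replace $k_e$ of the coordinates along the stratum, leaving the coordinates that define the boundary unchanged. This change of chart depends smoothly on $s$.

By compactness, finitely many such charts cover the zero set for all small $s$. Thus R1 and R2 persist. With a partition of unity, an integral against $\delta(\Phi_e)\,d\lambda$ becomes a finite sum of integrals of smooth compactly supported functions over fixed coordinate sets. It is therefore smooth, as is the positive normalizing constant.

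If $k_e=\dim M_e$, the zeros are interior and nondegenerate, so their number is locally constant. If $k_e<\dim M_e$, the zero set is infinite.

Suppose instead that $k_e>\dim M_e$. By R1, $|\Phi_e(a)|\ge c\operatorname{dist}(a,y_s^e)$ in a fixed neighborhood of the true point, for some $c>0$ and all small $s$. By R2 and compactness, there are no zeros outside this neighborhood. Hence R1 and R2 persist, and $\alpha_e(s)$ is the point mass at $y_s^e$.

In every case, whether $A_e$ is a single point is locally constant. So are the active computations and the indices $n_0$ at the following steps. □

*Proof of Lemma 3.3:* Let $V_N\subset V$ be the open set on which the derivative of $F$ is already onto along $\operatorname{span}(h_1,\dots,h_N)\times TM$. The derivative is continuous in its direction, and the $h_k$ have dense span. Every zero therefore lies in some $V_N$.

The set of $f$ for which $F(f,\cdot)$ has a critical zero in $V_N$ is Borel. Indeed, it is the projection of an $F_\sigma$ set along the $\sigma$-compact space $M$.

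Condition on $\omega_k$ for $k>N$. The finite-dimensional transversality theorem [20, Ch. 2] states that, if zero is a regular value of a smooth family of maps, then it is a regular value of Lebesgue-almost every member. Apply it on $V_N$, with parameters $(\omega_1,\dots,\omega_N)$. These parameters have a joint density, so the Borel set above has probability zero. Taking the union over $N$ completes the proof. □

*Proof of Lemma 3.4:* The construction uses $y$ only through the values $c_e$, since the true coordinates used in $M_e$ and in the point masses can be read from one-point sets $A_{e'}$. By Lemma 3.1, its objects are continuous on the regular set, which is $\sigma$-compact. They are therefore Borel functions of these values.

First give $y_S$ the law $\lambda_S$, keeping the same maps $y\mapsto c_e$. We claim that the conditional law of $y_S$ given $(c_e)_{e\in S}$ is $\bigotimes_j\alpha_{e_j}$.

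Remove a maximal computation $e$ from $S$, and use induction. Given the remaining values, $y^e$ has law $\alpha_e^\circ$ and is independent of the data of the other processors. The map $\varphi_e$ is then fixed. Conditioning on $c_e=\varphi_e(y^e)$ thus changes only the factor $\alpha_e^\circ$. There are three cases.

- If $e$ is inactive, $\varphi_e$ is constant on $A_e^\circ$, and the factor is unchanged.
- If $e$ is active and $k_e\le\dim M_e$, the value is almost surely regular, and the coarea formula gives $\alpha_e$.
- If $e$ is active and $k_e>\dim M_e$, the fiber is almost surely a single point, which again gives $\alpha_e$.

This proves the claim. Under the actual prior, Bayes' rule multiplies the conditional law by $p_S$.

In particular, given $y^e$ and $(c_{e'})_{e'\in P(e)}$, the other measurements in $D(e)$ have law proportional to $p_{D(e)}(y^e,\cdot)\,\beta_e$. By induction on $e$, equation (3.2) at $a=y^e$ is then exactly (2.1) or (2.2). Hence the constructed outputs are the actual ones. □
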